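# Worst-case accuracy of projection techniques over a sequence of truncated SVD updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how error accumulates when a rank-$k$ truncated SVD is updated by the resolvent-enhanced projection scheme of Kalantzis et al. We work in exact arithmetic, start from an exact truncated SVD, and add $T$ batches of at most $s$ rows. Suppose the scheme uses its published shift and keeps the $r$ leading directions of its resolvent block. For fixed $k$, the worst-case factor by which it underestimates the $i$th singular value is $\sqrt{T+1}$ if $r<\min(i,s)$, of order $T^{1/4}$ if $i\le r<s$, and of order $T^{1/6}$ if $r\ge s$. With $q$ untruncated resolvent terms, single-row updates and $2\le i\le k$, the factor is asymptotic to $\frac12((8q+4)T)^{1/(4q+2)}$, and no choice of shifts above the spectrum improves on this. In that setting, relative accuracy $\varepsilon$ requires, and is achieved by, a number of terms of order $\varepsilon^{-1/2}\log(T+1)$. The bounds involve neither spectral gaps nor matrix dimensions, and they extend to the spectral-norm error.

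## 1 Introduction

This paper concerns the accuracy of a truncated SVD that is updated many times. Let the rank-$k$ truncated SVD of $A_0$ be known, and let

$$A_t=\begin{pmatrix}A_{t-1}\\ E_t\end{pmatrix},\qquad t=1,\dots,T.$$

Each update starts from the approximation left by the preceding one. Such sequences arise when terms are added to a term-document matrix or users to a rating matrix.

Kalantzis, Kollias, Ubaru, Nikolakopoulos, Horesh and Clarkson [1] perform each update by a Rayleigh–Ritz projection. Their basic subspace consists of the previous left singular vectors and the new coordinates. Their enhanced subspace adds the first term of a resolvent expansion, possibly truncated to rank $r$. They analyze one update from exact singular vectors. In experiments with twelve updates, the basic scheme loses accuracy while the enhanced scheme stays about level.

It is natural to ask whether the enhancement stops the accumulation of error, and how much better shifts or further terms can achieve. We show that a fixed number of terms, with shifts above the spectrum, cannot stop it. Each term does lower the exponent of growth, and we determine these exponents.

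### 1.1 Contributions.

1. We bound the errors in the singular values, left singular vectors and spectral norm after $T$ updates with $q$ resolvent terms. The shifts must lie above the spectrum and be nondecreasing in time, as they are in [1].
2. We construct single-row updates that attain the singular value bound asymptotically, including its constant, for every index $2\le i\le k$. One input works for all shifts above the spectrum.
3. We determine the effect of truncation under the shift rule of [1]. For batches of more than $r$ rows, the exponent $1/6$ becomes $1/4$ for the first $r$ singular values and $1/2$ for the rest. Thus, for batches of more than $k$ rows, the choice $r=k$ made in [1] is the smallest that improves the worst case of all $k$ singular values.

## 2 Background and notation

We assume that $A_0$ has rank at least $k$ and that each $E_t$ has at most $s$ rows. The norm $\|\cdot\|$ is Euclidean or spectral. Singular values are listed in decreasing order and padded with zeros. We write $\sigma_{j,t}=\sigma_j(A_t)$ and $\widehat\sigma_j=\sigma_{j,T}$, and $\widehat u^{(j)}$ denotes the $j$th left singular vector of $A_T$. Within step $t$ we abbreviate

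$$B=A_{t-1},\qquad E=E_t,\qquad K=BB^H,\qquad g=BE^H.$$

A *shift* at step $t$ is a number $\lambda$ with $\sigma_{1,t}^2<\lambda\le\infty$, where $x/\infty=0$. Shifts $\lambda_{t,j}$ are *monotone* if they are nondecreasing in $t$ for each $j$. They are *$\kappa$-separated* if $1-\sigma_{1,t}^2/\lambda_{t,j}\ge1/\kappa$ throughout. The rule $\lambda_t=1.01\,\sigma_{1,t}^2$ of [1] is monotone and $101$-separated.

### 2.1 Related work.

The basic subspace goes back to Zha and Simon [2], and its interpretation as a projection to Vecharynski and Saad [3]. Error accumulation in incremental SVD without enhancement is studied in [4, 5, 6, 7]. In particular, Zhang [6] proves an operator-norm bound that grows as the square root of the number of updates, and shows that this rate is attained. The failure of incremental SVD on adversarial streams is also discussed in [8]. Proposition 3.1 below is a version of the known square-root bound. We know of no earlier analysis of the resolvent-enhanced scheme over a sequence of updates.

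Our upper bounds are closest in method to Krylov updates of matrix functions [9]. Cortinovis, Kressner and Massei [10, Theorem 2] show that $m$ block Krylov steps reproduce the change of $\operatorname{tr}p(A)$ under a symmetric low-rank update whenever $\deg p\le2m$. We prove a rational counterpart for bordered matrices, expressed through Krein's spectral shift function [11]. We then combine it with rank truncation and moving shifts. The idea of choosing data so that Lanczos overlooks an eigenvalue is due to Scott [12]. Here the eigenvalue must be overlooked at every step while it grows at the fastest possible rate.

For a static matrix of dimension $n$, Krylov depth of order $\varepsilon^{-1/2}\log n$ suffices for spectral low-rank approximation [13], and there is a matching lower bound in rank one [14]. A randomized dynamic power method for the leading eigenvector under decreasing updates appears in [15]. Our schemes are deterministic, and our lower bounds concern these schemes rather than all algorithms.

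## 3 The projection schemes

Let $U_0$ hold $k$ leading left singular vectors of $A_0$, and put $Z_0=U_0$. Step $t$ is Algorithm 1 of [1] with an orthonormal basis:

1. Choose a subspace $\mathcal Y_t\supseteq\operatorname{range}(U_{t-1})$ with orthonormal basis $Y_t$, and set $Z_t=\operatorname{diag}(Y_t,I)$.
2. Compute $k$ leading left singular vectors $F_k$ of $Z_t^HA_t$.
3. Set $U_t=Z_tF_k$. The rank-$k$ approximation is $U_tU_t^HA_t$.

We consider two choices of $\mathcal Y_t$.

**Full($q$).** Given $q\ge1$ shifts, let $\varphi_t(x)=\prod_{j=1}^q(1-x/\lambda_{t,j})$ and

$$\mathcal Y_t=\operatorname{range}(U_{t-1})+\sum_{j=0}^{q-1}\operatorname{range}\big(\varphi_t(K)^{-1}K^jg\big).$$

With one repeated finite shift, this adds the blocks $(K-\lambda I)^{-j}g$ for $1\le j\le q$. With infinite shifts, it adds a block Krylov subspace. Full(1) is the enhanced subspace of [1].

**Trunc($r$).** Given one shift, let

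$$W=(I-K/\lambda_t)^{-1}g,\qquad M=(I-U_{t-1}U_{t-1}^H)W.$$

Add to $\operatorname{range}(U_{t-1})$ the $\min(r,\operatorname{rank}M)$ leading left singular vectors of $M$. These form the matrix $X_{\lambda,r}$ of [1], computed exactly. The projector is applied after the solve, as in the definition of $B(\lambda)$ there. Trunc(0) is the basic scheme, and Trunc($r$) equals Full(1) when $r\ge s$.

We call $\theta_{j,t}=\sigma_j(Z_t^HA_t)$ the Ritz values and write $\theta_j=\theta_{j,T}$. The minimax principle gives

$$\theta_{j,t-1}\le\sigma_j(Y_t^HB)\le\theta_{j,t}\le\sigma_{j,t},\qquad j\le k.\tag{3.1}$$

Our error measures are

$$\mathcal E_i=\frac{\widehat\sigma_i}{\theta_i}\quad(i\le k),\qquad \mathcal E_*=\frac{\|(I-U_TU_T^H)A_T\|}{\widehat\sigma_{k+1}}.$$

Statements that divide by $\widehat\sigma_{k+1}$ assume it is positive. Table 1 summarizes the results.

*Table 1: Supremum of $\mathcal E_i$ over all inputs, for monotone $\kappa$-separated shifts and fixed $k,q,\kappa$. The entries with $i=k$ also hold for $\mathcal E_*$.*

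| Scheme | Worst case | Upper bound | Example |
|---|---|---|---|
| Trunc($r$), $r<\min(i,s)$ | $\sqrt{T+1}$ | Prop. 3.1 | Prop. 5.4 |
| Trunc($r$), $i\le r<s$ | $\Theta(T^{1/4})$ | Prop. 4.5 | Prop. 5.3 |
| Trunc($r$), $r\ge s$ | $\Theta(T^{1/6})$ | Prop. 4.3 | Prop. 5.1 |
| Full($q$) | $\Theta(T^{1/(4q+2)})$ | Prop. 4.3 | Prop. 5.1 |

Call $\tau>0$ a *threshold for $i$* if $\tau\ge\min(\theta_i,\widehat\sigma_{i+1})$. Since $\theta_{i+1,t}$ is at most both $\theta_{i,t}$ and $\sigma_{i+1,t}$, a threshold satisfies

$$\theta_{i+1,t}\le\tau\quad\text{for all }t\le T.\tag{3.2}$$

**Proposition 3.1.** *For any choice of the subspaces $\mathcal Y_t$, all $\mathcal E_i$ and $\mathcal E_*$ are at most $\sqrt{T+1}$.*

*Proof.* Let $\tau$ be a threshold for $i$, and let $P_t$ project onto the columns of $U_t$ whose Ritz values exceed $\tau$. Then $\|(I-P_0)A_0\|\le\tau$, and (3.2) gives

$$\|(I-P_t)A_t\|^2\le\|(I-Z_tZ_t^H)A_t\|^2+\tau^2\le\|(I-P_{t-1})A_{t-1}\|^2+\tau^2.$$

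Hence $\|(I-P_T)A_T\|\le\tau\sqrt{T+1}$. For $\mathcal E_i$ take $\tau=\theta_i$, so that $\operatorname{rank}P_T<i$. For $\mathcal E_*$ take $i=k$ and $\tau=\widehat\sigma_{k+1}$. ∎

## 4 Bounding the accumulated error

Throughout this section, $i\le k$ is fixed and $\ell=\min(i,s)$.

### 4.1 Counting missed singular values.

For $x\ge0$, let

$$\delta_t(x)=\#\{j\le i:\ \theta_{j,t}^2\le x<\sigma_{j,t}^2\}.$$

This counts the singular values that have crossed the level $\sqrt x$ while their approximations have not. We have $\delta_0=0$. The first lemma relates the growth of $\delta_t$ to how well $\mathcal Y_t$ captures the resolvent. It makes no assumption on the accuracy of $U_{t-1}$.

**Lemma 4.1.** *For each $t\ge1$ there is a step function $\eta_t:[0,\infty)\to[-\ell,\ell]$, vanishing for $x\ge\sigma_{1,t}^2$, with the following properties.*

*(a) If $\tau$ is a threshold for $i$, then $\delta_t(x)-\delta_{t-1}(x)\le\eta_t(x)$ for $x\ge\tau^2$.*

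*(b) For real $z>\sigma_{1,t}^2$, the function $h_t(z)=\int\eta_t(x)(z-x)^{-1}dx$ satisfies*

$$0\le h_t(z)\le\frac{\ell z}{z-\sigma_{1,t}^2}\,\big\|(I-Y_tY_t^H)(zI-K)^{-1}g\big\|^2.$$

*Proof.* See the Supplementary Material. ∎

The second lemma sums these increments with a weight that follows the shifts. Dividing the matrices by $\tau$ and the shifts by $\tau^2$ reduces any threshold to $1$.

**Lemma 4.2.** *Suppose $1$ is a threshold for $i$. Let $w$ be a real polynomial that is nonnegative and nondecreasing on $[1,\infty)$, and let $F(x)=\int_1^{\max(x,1)}w$. For monotone shifts $\lambda_{t,1},\dots,\lambda_{t,p}$, put*

$$w_t(x)=w(x)\prod_{j=1}^p\frac{1-1/\lambda_{t,j}}{1-x/\lambda_{t,j}}.$$

*Assume that $\int w_t\eta_t\le\gamma$ at every step with $\sigma_{1,t}>1$, where $\gamma\ge0$. Then*

$$\sum_{j\le i}\big[F(\widehat\sigma_j^2)-F(\theta_j^2)\big]\le\Delta:=T\Big(\gamma+\ell\int_0^1|w|\Big).$$

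*If $\theta_i=1$, then $F(\mathcal E_i^2)\le\Delta$. If $i=k$ and $\widehat\sigma_{k+1}=1$, then*

$$F(\mathcal E_*^2)\le\sum_{j\le k}F(\widehat\sigma_j^2)\,\|(I-U_TU_T^H)\widehat u^{(j)}\|^2\le\Delta.$$

*Proof.* See the Supplementary Material. ∎

### 4.2 Keeping the full resolvent blocks.

For Full($q$), the function $h_t$ vanishes to second order at each shift. This allows $\gamma=0$ for every weight of degree at most $2q$. Set

$$d=2q+1,\qquad f(y)=\begin{cases}\sinh^2(d\operatorname{arccosh}y),&y\ge1,\\0,&0\le y\le1.\end{cases}$$

**Proposition 4.3.** *Run Full($q$) with monotone shifts. For every threshold $\tau$ for $i$,*

$$\sum_{j\le i}\big[f(\widehat\sigma_j/\tau)-f(\theta_j/\tau)\big]\le d\ell T.$$

*In particular,*

$$\mathcal E_i\le\cosh\Big(\frac1d\operatorname{arcsinh}\sqrt{d\ell T}\Big).\tag{4.1}$$

*For $i=k$, the right side of (4.1) also bounds $\mathcal E_*$, and*

$$\sum_{j\le k}f(\widehat\sigma_j/\widehat\sigma_{k+1})\,\|(I-U_TU_T^H)\widehat u^{(j)}\|^2\le d\ell T.\tag{4.2}$$

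*Proof.* See the Supplementary Material. ∎

Inequality (4.2) is a counterpart, for $T$ updates, of the distance bounds in [1]. For $q=1$ and a well separated $\widehat\sigma_j$, the distance from $\widehat u^{(j)}$ to the computed subspace is $O\big(\sqrt{\ell T}\,(\widehat\sigma_{k+1}/\widehat\sigma_j)^3\big)$.

**Proposition 4.4.** *There is an absolute constant $c_0$ with the following property. If $0<\varepsilon\le1/2$ and $q\ge c_0\varepsilon^{-1/2}\log(1+\ell T)$, then Full($q$) with monotone shifts gives $\mathcal E_i\le1+\varepsilon$. For $i=k$ it also gives $\mathcal E_*\le1+\varepsilon$.*

*Proof.* See the Supplementary Material. ∎

Both propositions allow infinite shifts. In that case an update needs no linear solves and uses $O(k+qs)$ products of $A_t$ or $A_t^H$ with vectors.

### 4.3 Truncating the resolvent block.

After truncation, $h_t(\lambda_t)$ need not vanish. When $r\ge i$, however, the discarded part of $M$ is controlled by the threshold.

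**Proposition 4.5.** *Run Trunc($r$) with $r\ge i$ and monotone $\kappa$-separated shifts. Then*

$$\mathcal E_i^2\le1+\sqrt{(2\kappa+1)\ell T}.$$

*For $i=k$, the same bound holds for $\mathcal E_*^2$.*

*Proof.* See the Supplementary Material. ∎

## 5 Building worst-case sequences

Let $\rho>1$. We say that an input *hides $\rho$ at index $i$* from a scheme if

$$\widehat\sigma_i=\rho,\qquad\theta_i=\widehat\sigma_{k+1}=1,\qquad U_T^H\widehat u^{(i)}=0.$$

Then $\mathcal E_i=\rho$ and $\mathcal E_*\ge\rho$. All inputs below are real and are fixed before the shifts are chosen.

### 5.1 Hiding a singular value from the full blocks.

Let $y_0=0$ and define $y_t>y_{t-1}$ by

$$\sinh(2y_t)\tanh(dy_t)=\sinh(2y_{t-1})\coth(dy_{t-1}),\tag{5.1}$$

where the right side is read as $2/d$ for $t=1$. The left side increases from $0$ to $\infty$, so $y_t$ is well defined. Put $R_T=\cosh y_T$.

**Proposition 5.1.** *Let $2\le i\le k$ and $1<\rho<R_T$. There is a sequence of $T$ single-row updates that hides $\rho$ at index $i$ from Full($q$), for every choice of shifts. For $i=1$, the same holds for all $\kappa$-separated shifts if $\rho<R_T/\kappa^q$. Moreover,*

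$$R_T\ge\cosh\Big(\frac1d\operatorname{arcsinh}\sqrt T\Big),$$

*and $R_T\sim\frac12(4dT)^{1/(2d)}$ as $T\to\infty$ with $q$ fixed.*

*Proof.* See the Supplementary Material. ∎

In suitable coordinates, each new row is attached to one end of a bidiagonal chain. The growing singular value comes from a large entry at the other end, just beyond the reach of $q$ terms. Every computed triplet is an exact singular triplet, so residual norms do not reveal the error.

**Corollary 5.2.** *Let $s=1$ and $2\le i\le k$. For fixed $q$ and any rule that produces monotone shifts, Full($q$) satisfies*

$$\sup\mathcal E_i\sim\tfrac12\big((8q+4)T\big)^{1/(4q+2)}\qquad(T\to\infty),$$

*and the same holds for $\mathcal E_*$. For $q=1$ this is $(3T/16)^{1/6}$. For any shift rule, a guarantee $\mathcal E_i\le1+\varepsilon$ on all inputs requires*

$$2q+1\ge\frac{\log(1+T)}{\sqrt{8\varepsilon}}.$$

*Proof.* With $\ell=1$, the right side of (4.1) is asymptotic to $R_T$. The guarantee forces $R_T\le1+\varepsilon$, whence

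$$\tfrac12\log(1+T)\le\operatorname{arcsinh}\sqrt T\le d\operatorname{arccosh}(1+\varepsilon)\le d\sqrt{2\varepsilon}.\qquad∎$$

### 5.2 Hiding a singular value from the truncated block.

A batch of $r+1$ rows can use $r$ of them to occupy all the retained directions.

**Proposition 5.3.** *Let $1\le r<s$, $2\le i\le k$ and $1<\rho<(1+T/2)^{1/4}$. There is a sequence of $T$ updates that hides $\rho$ at index $i$ from Trunc($r$), for every choice of shifts. For $i=1$, the same holds for all $\kappa$-separated shifts if $\rho<(1+T/2)^{1/4}/\kappa$.*

*Proof.* See the Supplementary Material. ∎

When $r<i$, those $r$ rows can be arbitrarily large without changing $\theta_i$. The enhancement then gives no worst-case gain.

**Proposition 5.4.** *Let $i\le k$, $0\le r<\min(i,s)$ and $1<\rho<\sqrt{T+1}$. There is a sequence of $T$ updates that hides $\rho$ at index $i$ from Trunc($r$), for every choice of shifts.*

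*Proof.* See the Supplementary Material. ∎

## 6 Evaluation of the bounds

Table 2 evaluates the closed-form bounds of Propositions 3.1, 4.3, 5.1 and 5.4, with endpoints rounded outward. The entries come from the formulas and are not experimental results.

*Table 2: Intervals containing $\sup\mathcal E_i$ for single-row updates, $2\le i\le k$ and monotone shifts.*

| Scheme | $T=12$ | $T=10^4$ | $T=10^6$ |
|---|---|---|---|
| Basic | [3.60, 3.61] | [100, 100.01] | [1000, 1000.01] |
| Full(1) | [1.22, 1.37] | [3.00, 3.59] | [6.33, 7.60] |
| Full(5) | [1.01, 1.05] | [1.11, 1.18] | [1.24, 1.34] |

## 7 Conclusion

Under the shift rule of [1], the resolvent enhancement lowers the worst-case growth of the error from $T^{1/2}$ to $T^{1/6}$. Truncation to rank $k$ retains the rate $T^{1/4}$ for larger batches. With shifts above the spectrum, bounded error requires a number of terms that grows logarithmically with $T$. Sequences of column additions are covered by transposition.

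For batches and $i\ge2$, our asymptotic constants for Full($q$) differ by the factor $\ell^{1/(4q+2)}$. We have not determined the sharp constants for $i=1$ with finite shifts, or in the $T^{1/4}$ regime. Interior shifts, inexact solves and mixed row and column additions are outside this analysis.

# Supplementary Material

## Proofs

### Proof of Lemma 4.1

Write $Y=Y_t$. Choose $Q$ with at most $\ell$ orthonormal columns whose range contains the bottom parts, indexed by the rows of $E$, of $i$ leading left singular vectors of $A_t$. Put

$$\widetilde E=Q^HE,\qquad \widetilde A=\begin{pmatrix}B\\ \widetilde E\end{pmatrix},\qquad \widetilde A'=\begin{pmatrix}Y^HB\\ \widetilde E\end{pmatrix}.$$

The range of $\operatorname{diag}(I,Q)$ contains those $i$ vectors. Hence $\widetilde A$ and $A_t$ have the same $i$ leading singular values.

Let $N_X(x)$ be the number of squared singular values of $X$ that exceed $x$. Define

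$$\xi=N_{\widetilde A}-N_B,\qquad \xi'=N_{\widetilde A'}-N_{Y^HB},\qquad\eta_t=\xi-\xi'.$$

By interlacing, $\xi$ and $\xi'$ take values in $[0,\ell]$. Both vanish for $x\ge\sigma_{1,t}^2$.

(a) Write $\delta_t=a_t-b_t$, where $a_t=\min(i,N_{A_t})$ and $b_t=\min(i,N_{Z_t^HA_t})$. Then

$$a_t-a_{t-1}=\min(i,N_{\widetilde A})-\min(i,N_B)\le\xi.$$

For $x\ge\tau^2$, (3.2) gives $b_t=N_{Z_t^HA_t}\ge N_{\widetilde A'}$. By (3.1), $b_{t-1}\le N_{Y^HB}$. Thus $b_t-b_{t-1}\ge\xi'$, and (a) follows by subtraction.

(b) Put $\widetilde g=gQ$. The Schur complements of the leading blocks in $zI-\widetilde A\widetilde A^H$ and $zI-\widetilde A'\widetilde A'^H$ are

$$\begin{aligned}S&=zI-\widetilde E\widetilde E^H-\widetilde g^H(zI-K)^{-1}\widetilde g,\\ S'&=zI-\widetilde E\widetilde E^H-\widetilde g^HY(zI-Y^HKY)^{-1}Y^H\widetilde g.\end{aligned}$$

Both are positive definite. For $z>\|X\|^2$,

$$\int\frac{N_X(x)}{z-x}\,dx=-\log\det(I-XX^H/z).$$

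Applying this to the four matrices gives $h_t(z)=\log\det S'-\log\det S$.

For a vector $v$, put $u=(zI-K)^{-1}\widetilde gv$. Minimizing the quadratic form shows that

$$v^H(S'-S)v=\min_{y\in\mathcal Y_t}(u-y)^H(zI-K)(u-y).$$

This lies between $0$ and $z\|(I-YY^H)u\|^2$. Also, $S^{-1}$ is a principal block of $(zI-\widetilde A\widetilde A^H)^{-1}$, so $\|S^{-1}\|\le(z-\sigma_{1,t}^2)^{-1}$. The claim now follows from

$$0\le h_t(z)=\log\det\big(I+S^{-1/2}(S'-S)S^{-1/2}\big)\le\ell\,\|S^{-1}\|\,\|S'-S\|.\qquad∎$$

### Proof of Lemma 4.2

Put $\Phi_t=\int_1^{\sigma_{1,t}^2}w_t\delta_t$ if $t\ge1$ and $\sigma_{1,t}>1$. Put $\Phi_t=0$ otherwise.

For $\lambda>1$, the factor $(\lambda-1)/(\lambda-x)$ lies in $(0,1]$ when $0\le x\le1$. When $1\le x<\lambda$, it is at least $1$ and nonincreasing in $\lambda$. At a step with $\sigma_{1,t}>1$ we therefore have $|w_t|\le|w|$ on $[0,1]$ and $w_t\ge w\ge0$ on $[1,\sigma_{1,t}^2]$. By monotonicity of the shifts, $w_t(x)\le w_{t-1}(x)$ at every $x\ge1$ where $\delta_{t-1}(x)\ne0$.

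Lemma 4.1(a) now gives

$$\Phi_t\le\Phi_{t-1}+\int_1^{\sigma_{1,t}^2}w_t\eta_t\le\Phi_{t-1}+\gamma-\int_0^1w_t\eta_t\le\Phi_{t-1}+\gamma+\ell\int_0^1|w|.$$

Summing over $t$ yields

$$\sum_{j\le i}\big[F(\widehat\sigma_j^2)-F(\theta_j^2)\big]=\int_1^\infty w\,\delta_T\le\Phi_T\le\Delta.$$

Every summand is nonnegative. If $\theta_i=1$, the last one equals $F(\mathcal E_i^2)$.

Now let $i=k$ and $\widehat\sigma_{k+1}=1$. The function $F$ is convex and vanishes on $[0,1]$. For each unit vector $v$, Jensen's inequality gives

$$F(\|A_T^Hv\|^2)\le\sum_{j\le k}F(\widehat\sigma_j^2)\,|v^H\widehat u^{(j)}|^2.$$

Maximizing over unit $v\perp\operatorname{range}(U_T)$ proves the first remaining inequality. Summing over the columns of $U_T$ gives

$$\sum_{j\le k}F(\theta_j^2)\le\sum_{j\le k}F(\widehat\sigma_j^2)\|U_T^H\widehat u^{(j)}\|^2.$$

Subtracting both sides from $\sum_{j\le k}F(\widehat\sigma_j^2)$ proves the second. ∎

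### Proof of Proposition 4.3

Write $\varphi=\varphi_t$. We first show that

$$\int\frac{w(x)}{\varphi(x)^2}\,\eta_t(x)\,dx=0\qquad\text{whenever }\deg w\le2q.\tag{S.1}$$

For $z>\sigma_{1,t}^2$, the function

$$p_z(x)=\frac{\varphi(x)-\varphi(z)(x/z)^q}{z-x}$$

is a polynomial of degree less than $q$. The columns of $\varphi(K)^{-1}p_z(K)g$ therefore lie in $\mathcal Y_t$, and

$$(zI-K)^{-1}g-\varphi(K)^{-1}p_z(K)g=\frac{\varphi(z)}{z^q}K^q\varphi(K)^{-1}(zI-K)^{-1}g.$$

Fix $z_0>\sigma_{1,t}^2$ below all shifts of this step. By Lemma 4.1(b), there is a constant $c$ independent of $z$ such that

$$0\le h_t(z)\le c\,\varphi(z)^2z^{-2q-2}\qquad(z\ge z_0).$$

The function $h_t$ is analytic there. A finite shift $\lambda$ of multiplicity $p$ is thus a zero of order at least $2p$, which means

$$\int\eta_t(x)(\lambda-x)^{-j}\,dx=0,\qquad1\le j\le2p.$$

At infinity, compare the bound with the expansion $h_t(z)=\sum_{j\ge0}z^{-j-1}\int x^j\eta_t$. This gives $\int x^j\eta_t=0$ for $0\le j\le2(q-\deg\varphi)$. The partial fraction expansion of $w/\varphi^2$ involves only these two families of functions, so (S.1) holds.

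Scale so that $\tau=1$. By (S.1), Lemma 4.2 applies with each shift listed twice and $\gamma=0$. Let $\mathcal T_d$ be the Chebyshev polynomial of the first kind, and take

$$w(x)=\frac{\mathrm d}{\mathrm dx}\,\mathcal T_d(\sqrt x)^2=\mathcal T_d'(2x-1).$$

This polynomial has degree $2q$, a positive leading coefficient, and all its zeros in $(0,1)$. It is therefore positive and increasing on $[1,\infty)$. The integral $\int_0^1|w|$ is the total variation of $\cos^2(du)$ on $[0,\pi/2]$, which equals $d$. Finally, $F(y^2)=f(y)$.

Lemma 4.2 gives the first claim. The others follow by choosing $\tau=\theta_i$, or $i=k$ and $\tau=\widehat\sigma_{k+1}$. ∎

### Proof of Proposition 4.4

Put $\nu=q+1$ and $w(x)=\mathcal U_q(\sqrt x)^4$, where $\mathcal U_q(\cos u)=\sin(\nu u)/\sin u$. This is a polynomial of degree $2q$ that is positive and increasing on $[1,\infty)$. On $[0,1)$ it is at most $\min(\nu^4,(1-x)^{-2})$, so $\int_0^1w\le2\nu^2$. By (S.1) and Lemma 4.2, the error $\mathcal E$ in question satisfies $F(\mathcal E^2)\le2\nu^2\ell T$.

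Let $y=\operatorname{arccosh}(1+\varepsilon)$, so that $\sqrt\varepsilon\le y\le1$. Since $\sinh^3u\le2u^3$ on $[0,1]$,

$$F(\cosh^2y)=\int_0^y\frac{2\sinh^4(\nu u)\cosh u}{\sinh^3u}\,du\ge\nu^2\int_0^{\nu y}\frac{\sinh^4v}{v^3}\,dv.$$

The last integral grows exponentially in $\nu y$. It exceeds $2\ell T$ once $\nu y\ge c_0\log(1+\ell T)$, for a suitable absolute $c_0$. Then $\mathcal E<\cosh y=1+\varepsilon$. ∎

### Proof of Proposition 4.5

Scale so that $\theta_i=1$ or, for the claim on $\mathcal E_*$, so that $\widehat\sigma_{i+1}=1$ with $i=k$. Consider a step with $\sigma_{1,t}>1$. Write $\lambda=\lambda_t>1$ and

$$\mu=\sigma_{r+1}(M)=\|(I-Y_tY_t^H)W\|.$$

We claim that

$$(1-1/\lambda)\,\mu\le1.\tag{S.2}$$

Assume $\mu>0$, and let $\mathcal V_j$ be the span of the $j$ leading right singular vectors of $M$. For $a\in\mathcal V_{r+1}$ we have $\|Wa\|\ge\|Ma\|\ge\mu\|a\|$. For $a\in\mathcal V_r$ we also have $Wa\in\mathcal Y_t$. Put $\beta=\min(1,\lambda/2)$ and consider

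$$v=\begin{pmatrix}y\\ \beta a\end{pmatrix},\qquad y=Wa.$$

Some nonzero $a\in\mathcal V_{r+1}$ satisfies $\|A_t^Hv\|\le\|v\|$. This follows from the minimax principle in both cases:

- If $\theta_i=1$, the vectors with $a\in\mathcal V_r$ form an $r$-dimensional subspace of $\operatorname{range}(Z_t)$, and $\theta_{r,t}\le\theta_{i,t}\le1$.
- If $\widehat\sigma_{i+1}=1$, the vectors with $a\in\mathcal V_{r+1}$ form an $(r+1)$-dimensional space, and $\sigma_{r+1,t}\le1$.

Since $ga=(I-K/\lambda)y$, we also have

$$\|A_t^Hv\|^2=(1-2\beta/\lambda)\,y^HKy+2\beta\|y\|^2+\beta^2\|E^Ha\|^2\ge2\beta\|y\|^2.$$

Thus $(2\beta-1)\mu^2\le\beta^2$. For $\lambda\ge2$ this says $\mu\le1$. For $1<\lambda<2$ it gives $(1-1/\lambda)^2\mu^2\le(\lambda-1)/4$. This proves (S.2).

Take $w(x)=2(x-1)$ and the single shift $\lambda_t$ in Lemma 4.2. Lemma 4.1(b) gives $h_t(z)=O(z^{-2})$, so $\int\eta_t=0$. For finite $\lambda$,

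$$w_t(x)=\frac{2(\lambda-1)^2}{\lambda-x}-2(\lambda-1).$$

Lemma 4.1(b) and (S.2) then give

$$\int w_t\eta_t=2(\lambda-1)^2h_t(\lambda)\le2\kappa\ell\,(1-1/\lambda)^2\mu^2\le2\kappa\ell.$$

For $\lambda=\infty$, we have $\int w_t\eta_t=2\lim_{z\to\infty}z^2h_t(z)\le2\ell\mu^2\le2\kappa\ell$. Lemma 4.2 applies with $\gamma=2\kappa\ell$, $\int_0^1|w|=1$ and $F(x)=(x-1)^2$ for $x\ge1$. ∎

### Common structure of the examples

In each example, $A_t$ is block diagonal up to a permutation of rows. Each new row is supported on the columns of one block, and a batch adds at most one row to each block.

Suppose $\operatorname{range}(U_{t-1})$ *splits*, meaning that it is a direct sum of subspaces belonging to the individual blocks. Then the subspace $\mathcal Y_t$ of Full($q$) splits. The columns of $M$ belong to different blocks and are orthogonal. If $r$ of them are strictly longer than the others, Trunc($r$) adds exactly their span, and its subspace splits too. The Ritz values are then those of the individual blocks. If $\theta_{k,t}>\theta_{k+1,t}$, then $\operatorname{range}(U_t)$ splits again. We use this induction in all three proofs.

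Each example contains a *static block* that receives no rows, and a *hidden block* whose final norm is $\rho$. In Propositions 5.1 and 5.3, the static block is

$$\operatorname{diag}(LI_{i-1},I_{k-i+1}),\qquad L>\rho.$$

For these two propositions it suffices to verify the following about the other blocks:

- Their initial norms and all their subsequent Ritz values are less than $1$.
- Their final singular values, apart from $\rho$, are less than $1$.

Indeed, $U_t$ then spans the static coordinates at every step, and $\rho$ is hidden at index $i$.

Set $\omega=1-\rho^2/L^2$ if $i\ge2$, and $\omega=1/\kappa$ if $i=1$. For $i\ge2$ all shifts exceed $L^2$, and for $i=1$ they are $\kappa$-separated. In both cases, every shift $\lambda$ of step $t$ satisfies

$$\omega\le1-x/\lambda\le1\tag{S.3}$$

for all $x$ between $0$ and the squared norm of the hidden block at that step.

### Proof of Proposition 5.1

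*One step.* Put $x=y_{t-1}$ and $y=y_t$, and let $2\beta^2$, with $\beta>0$, be the common value in (5.1). Consider the path on vertices $0,1,\dots,d+1$ with consecutive edge weights

$$\tfrac1{\sqrt2},\ \underbrace{\tfrac12,\dots,\tfrac12}_{d-2},\ \tfrac1{\sqrt2},\ \beta.$$

Let $\Gamma_t^+$ be the $(q+2)\times(q+1)$ matrix of these weights, with rows indexed by even vertices and columns by odd vertices. Let $e$ be its row at vertex $0$, and let $\Gamma_t$ consist of its other rows.

The norm of the matrix of such a path equals the largest eigenvalue of its weighted adjacency matrix. By the Perron–Frobenius theorem, any positive eigenvector identifies that eigenvalue. We use three paths.

1. On vertices $0,\dots,d$, the vector $(2^{-1/2},1,\dots,1,2^{-1/2})$ has eigenvalue $1$.

2. On vertices $0,\dots,d+1$, take
$$v_0=2^{-1/2},\quad v_j=\cosh(jy)\ \ (0<j<d),\quad v_d=\frac{\cosh(dy)}{\sqrt2},\quad v_{d+1}=\frac{\beta v_d}{\cosh y}.$$
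The equation for eigenvalue $\cosh y$ holds identically away from vertex $d$. At vertex $d$ it reads $2\beta^2=\sinh(2y)\tanh(dy)$.

3. On vertices $1,\dots,d+1$, take
$$v_j=\frac{\sinh(jx)}{\sinh x}\ \ (0<j<d),\quad v_d=\frac{\sinh(dx)}{\sqrt2\sinh x},\quad v_{d+1}=\frac{\beta v_d}{\cosh x},$$
using limits if $x=0$. The equation for eigenvalue $\cosh x$ holds identically away from vertex $d$. At vertex $d$ it reads $2\beta^2=\sinh(2x)\coth(dx)$.

Hence $\|\Gamma_t\|=\cosh y_{t-1}$ and $\|\Gamma_t^+\|=\cosh y_t$. Deleting row $d+1$ from $\Gamma_t^+$ leaves a matrix of norm $1$. By interlacing, $\sigma_2(\Gamma_t)\le\sigma_2(\Gamma_t^+)\le1$.

For $j<q$, the vector $(\Gamma_t\Gamma_t^H)^j\Gamma_te^H$ is supported on vertices at most $2j+2\le d-1$. Therefore

$$\|(\Gamma_t^+)^Hv\|\le\|v\|\tag{S.4}$$

for every $v$ in the span of these vectors and the coordinate of the new row.

*Joining the steps.* Let $D_t$ be the $q\times q$ diagonal matrix of the singular values of $\Gamma_t$ other than the largest. Start from $C_0=\operatorname{diag}(1,D_1,\dots,D_T)$.

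Suppose that, after orthogonal changes of row and column bases, $C_{t-1}$ is the direct sum of $\operatorname{diag}(\cosh y_{t-1},D_t,\dots,D_T)$ and a possibly empty matrix of norm at most $1$. Further changes of bases turn $\operatorname{diag}(\cosh y_{t-1},D_t)$ into $\Gamma_t$. Obtain $C_t$ by appending the row that equals $(e,0)$ in these coordinates. This replaces $\Gamma_t$ by $\Gamma_t^+$, so the hypothesis holds at $t$. In particular, $\|C_T\|=R_T$ and $\sigma_2(C_T)\le1$.

The input consists of the static block and the hidden block $cC_t$, where $c=\rho/R_T<1$. We may assume $c<\omega^q$. For $i\ge2$ this holds when $L$ is large, and for $i=1$ it is the hypothesis on $\rho$.

*Arbitrary shifts.* Restrict $K$ and $g$ to the hidden block, and put $K_+=c^2C_tC_t^H$. For a divisor $\psi$ of $\varphi_t$, define

$$\mathcal S(\psi)=\left\{\begin{pmatrix}\psi(K)^{-1}p(K)g\\ a\end{pmatrix}:\ \deg p<q,\ a\in\mathbb C\right\}.$$

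By induction, $U_{t-1}$ spans the static coordinates. The part of $\operatorname{range}(Z_t)$ in the hidden block is therefore $\mathcal S(\varphi_t)$. These spaces are unaffected by the changes of bases above, so (S.4) gives $\|cC_t^Hv\|\le c\|v\|$ on $\mathcal S(1)$.

Suppose $\psi=(1-x/\lambda)\widetilde\psi$ with $\lambda$ finite. Multiplying the displayed vector by $I-K_+/\lambda$ gives a vector whose top part is

$$\widetilde\psi(K)^{-1}\big(p(K)-a\widetilde\psi(K)/\lambda\big)g.$$

Since $\deg\widetilde\psi<q$, this vector lies in $\mathcal S(\widetilde\psi)$. Repeating the argument gives $\varphi_t(K_+)\mathcal S(\varphi_t)\subseteq\mathcal S(1)$.

The matrix $\varphi_t(K_+)$ commutes with $K_+$, and by (S.3) its eigenvalues lie in $[\omega^q,1]$. For $v\in\mathcal S(\varphi_t)$, it follows that

$$\|cC_t^Hv\|\le\omega^{-q}\|cC_t^H\varphi_t(K_+)v\|\le c\,\omega^{-q}\|v\|.$$

All Ritz values of the hidden block are thus less than $1$, as required.

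*Growth of $R_T$.* The function

$$\frac{\sinh(2dy)}{\sinh(2y)}=1+2\sum_{j=1}^q\cosh(4jy)$$

is increasing for $y\ge0$. Multiply the left side of (5.1) by its value at $y_t$, and the right side by its value at $y_{t-1}$. This gives

$$\sinh^2(dy_t)\ge\cosh^2(dy_{t-1})=\sinh^2(dy_{t-1})+1.$$

Hence $\sinh^2(dy_T)\ge T$, which is the stated lower bound. In particular, $y_t\to\infty$.

With $x=y_{t-1}$ and $y=y_t$, equation (5.1) becomes

$$\log\frac{\sinh2y}{\sinh2x}=\log\coth(dx)+\log\coth(dy).$$

The left side is $(2+o(1))(y-x)$ and the right side tends to zero. Thus $y-x\to0$, and the right side is $(4+o(1))e^{-2dx}$. Consequently $y-x\sim2e^{-2dx}$ and $e^{2dy}-e^{2dx}\to4d$. Summing gives $e^{2dy_T}\sim4dT$, so $R_T\sim\frac12(4dT)^{1/(2d)}$. ∎

### Proof of Proposition 5.3

Define $n_0=1$ and $n_t=n_{t-1}+1/(4n_{t-1})$. Then $n_t^2\ge n_{t-1}^2+1/2$, so $n_T^2\ge1+T/2$. Put $c=\rho/\sqrt{n_T}$. We may assume $c<\omega$, by taking $L$ large if $i\ge2$ and by hypothesis if $i=1$.

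The hidden block is a single column. It starts with the entry $c$ and receives the entry $c/(2\sqrt{n_{t-1}})$ at step $t$. Its norm after that step is $c\sqrt{n_t}$, so its final norm is $\rho$.

Include also $rT$ blocks of size $1\times1$, each with entry $\sqrt{c/2}$. At each step, $r$ previously unused blocks receive a second copy of that entry. Their norms never exceed $\sqrt c<1$. Each batch has $r+1\le s$ rows.

Suppose $U_{t-1}$ spans the static coordinates. The columns of $M$ belonging to these $r$ blocks have norm at least $c/2$. By (S.3), the column belonging to the hidden block has norm at most $c^2/(2\omega)<c/2$, so it is discarded. The only Ritz value of the hidden block is then its new entry, which is less than $1$. This completes the induction. ∎

### Proof of Proposition 5.4

Take $L>\max(\rho,\sqrt T)$ so large that $\sqrt T/(1-T/L^2)<L/2$. The static block is now $\operatorname{diag}(LI_{i-1-r},I_{k-i+1})$. The hidden block is a single column. It starts with the entry $c=\rho/\sqrt{T+1}<1$ and receives the same entry at every step.

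Include $r$ copies of the following auxiliary block. Let $b_0,\dots,b_T$ be orthonormal rows, and put $J=4L+1$. The initial rows are $e_0=Lb_0$ and $b_1/2,\dots,b_T/2$. At step $t$, append

$$e_t=Je_{t-1}+Lb_t.$$

For $j\le t$ we have

$$e_j=J^{j-t}e_t-L\sum_{l=j+1}^tJ^{j-l}b_l.$$

The matrix with rows $e_0,\dots,e_t$ is therefore within $L\sum_{p\ge1}J^{-p}=1/4$ of a rank-one matrix. So the auxiliary block has second singular value at most $3/4$. Its largest Ritz value is at least $\|e_t\|\ge L$.

We prove by induction that $\operatorname{range}(U_t)$ consists of the static coordinates and one direction from each auxiliary block, and that these directions vanish on the rows $b_l/2$ with $l>t$. This holds at $t=0$.

Consider step $t$, and suppose first that $r\ge1$. In an auxiliary block, the row $b_t/2$ is orthogonal to all other old rows. Its coordinate vector is thus an eigenvector of $K$ with eigenvalue $1/4$, and it is orthogonal to $\operatorname{range}(U_{t-1})$. The corresponding entry of $M$ is

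$$\frac{L/2}{1-1/(4\lambda_t)}\ge\frac L2.$$

Since $\lambda_t>L^2$, the hidden column of $M$ has norm at most $\sqrt T/(1-T/L^2)<L/2$. Truncation keeps the $r$ auxiliary columns and discards the hidden one. If $r=0$, the hidden column is discarded as well.

The only Ritz value of the hidden block is therefore $c<1$. Exactly $k$ Ritz values are at least $1$: the $k-r$ static ones and one from each auxiliary block. The rows $b_l/2$ with $l>t$ are orthogonal to all other rows of $A_t$. Hence $g$, $W$, $M$ and $U_t$ vanish on their coordinates. This completes the induction.

The final matrix has $i-1$ singular values at least $L$, followed by $\rho$ and then $k-i+1$ ones. The Ritz values satisfy $\theta_i=1$, and $U_T$ vanishes on the hidden block. Thus $\rho$ is hidden at index $i$. ∎
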